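# Randomized Adaptive Control of Scalar Plants in High Dimensions: High-Probability Regret Is Polylogarithmic Exactly Below Gain Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boveiri and Mohajerin Esfahani proposed mirror descent as a route to nearly dimension-free transients in adaptive control. We determine the best rates attainable by any controller for noise-free scalar plants whose parameter lies in the simplex of $\mathbb R^d$ and whose regressor obeys a known bound $1+L|x|$. For $L>1$, the minimax regret of deterministic controllers is polynomial in $d$, as is the minimax expected regret. At any fixed confidence level, however, random inputs move the critical gain from one to two. The minimax regret is then $\Theta((\ln d)^{2/p(L)})$ for $1<L<2$, $\exp(\Theta(\sqrt{\ln d}))$ for $L=2$, and $d^{2\rho(L)+o(1)}$ for $L>2$. The exponents are explicit, and $2\rho(L)$ is less than half the deterministic exponent. The upper bounds combine an entropic mirror update with inputs drawn from equilibrium measures of potential theory. If the parameter also has a fixed sparsity level and $L>2$, the high-probability regret becomes $d^{o(1)}$, and we find the leading term of its logarithm.

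## 1. Introduction

### 1.1 Problem description

We study the plant of the motivating example in [1],

$$x_{t+1}=\theta^\top\psi(x_t,t)+u_t,\qquad x_0=0. \tag{1}$$

The state and input are scalar. The unknown parameter $\theta$ belongs to a set $\Omega\subset\mathbb R^d$, which is the probability simplex $\Delta_d$ unless stated otherwise.

**Assumption 1 (Linear growth with gain $L$).** The regressor is Borel, and $\|\psi(x,t)\|_\infty\le 1+L|x|$ for all $(x,t)$.

Any positive constant term can be normalized to one by rescaling $x$, $u$ and $\psi$.

**Controllers and regret.** A controller chooses $u_t$ as a Borel function of $x_0,\dots,x_t$ and a random seed. It may depend on $L$, $\Omega$ and the entire map $\psi$. Both $\theta$ and $\psi$ are fixed before the seed is drawn. The regret is

$$\operatorname{Reg}:=\frac12\sum_{t\ge0}x_{t+1}^2 .$$

For certainty-equivalent control, this is the regret of [1] over an infinite horizon. Any randomness in the input is charged in full. For $\delta\in(0,1)$, define

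$$\mathcal R_\delta(\Omega):=\sup_\psi\ \inf_{\text{controllers}}\ \inf\{B:\ \mathbb P(\operatorname{Reg}>B)\le\delta\ \text{ for all }\theta\in\Omega\},$$

where $\psi$ ranges over the maps satisfying Assumption 1. Let $\mathcal R_{\rm mean}(\Omega):=\sup_\psi\inf_{\text{controllers}}\sup_\theta\mathbb E\operatorname{Reg}$, and let $\mathcal R_{\det}(\Omega)$ be the same quantity for deterministic controllers. Asymptotic statements refer to $d\to\infty$ with $L$ and $\delta$ fixed.

### 1.2 Contributions

**The exponents.** Set

$$I(a):=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a),\qquad H(a):=1-\sqrt{1-a^2}+\ln\frac{1+\sqrt{1-a^2}}2,$$

and define, for $L>1$ and $L>2$ respectively,

$$\rho_{\det}(L):=\max_{0<a\le1}\frac{\ln(La)}{I(a)},\qquad \rho(L):=\max_{0<a\le1}\frac{\ln(La/2)}{H(a)}. \tag{2}$$

For $1<L<2$, let $p(L)$ be the unique solution in $(0,1)$ of

$$L^pW_p=1,\qquad W_p:=\frac{\Gamma(\frac{1+p}2)\,\Gamma(1-\frac p2)}{\sqrt\pi}. \tag{3}$$

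**(i) Minimax rates on the simplex.** The upper bounds of Theorems 3 and 5 and the lower bounds of Theorem 7 give the following rates.

| Gain | $\mathcal R_{\det}(\Delta_d)$ and $\mathcal R_{\rm mean}(\Delta_d)$ | $\mathcal R_\delta(\Delta_d)$ |
|---|---|---|
| $1<L<2$ | $d^{2\rho_{\det}(L)+o(1)}$ | $\Theta\big((\ln d)^{2/p(L)}\big)$ |
| $L=2$ | $d^{2\rho_{\det}(L)+o(1)}$ | $\exp\big(\Theta(\sqrt{\ln d})\big)$ |
| $L>2$ | $d^{2\rho_{\det}(L)+o(1)}$ | $d^{2\rho(L)+o(1)}$ |

The class of regressors increases with $L$. Hence $\mathcal R_\delta(\Delta_d)$ is polylogarithmic in $d$ if and only if $L<2$.

**(ii) The value of randomization.** For $1<L<2$, randomization replaces a power of $d$ by a power of $\ln d$. For $L>2$, it more than halves the exponent (Remark 1). At $L=e$, for example, the high-probability rate is $d^{2+o(1)}$, while the deterministic rate exceeds $d^5$. The controllers behind these bounds know $L$, but they read only the current regressor value and store a single vector in $\Delta_d$.

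**(iii) Sparse parameters.** Let $\Delta_{d,s}$ consist of the points of $\Delta_d$ with at most $s$ nonzero entries. For fixed $s$ and $L>2$, Theorem 8 shows that

$$\ln\mathcal R_\delta(\Delta_{d,s})=\big(2s\ln(L/2)+o(1)\big)\frac{\ln d}{\ln\ln d}.$$

Deterministic regret on this class remains at least polynomial in $d$.

### 1.3 Motivation and related literature

For the entropic law with a Polyak-type step, [1] proves

$$\operatorname{Reg}(T)\le\Big(\frac{\ln d}2\sum_{t<T}\big(\epsilon_{t+1}+\|\nabla J_t\|_\infty^2\big)\Big)^{1/2},$$

where $J_t$ is the loss at step $t$ and $\epsilon_{t+1}$ regularizes the step size. The dimension appears explicitly only through $\ln d$. The gradients, however, are evaluated along the closed-loop trajectory and grow with the state. We ask which guarantees remain once the trajectory is eliminated from the bound. Earlier regret bounds for matched uncertainty [2] concentrate on the dependence on the horizon.

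**Limits of adaptation.** Exact stabilizability thresholds are known for several nonlinear uncertainty classes [3, 4], and black-box linear control has regret exponential in the state dimension [5]. The closest exact transient result that we know is due to Ho [6]. He finds the minimax peak of a scalar linear plant with one unknown coefficient and bounded disturbances, and observes that randomization does not lower the expected peak. We are not aware of earlier work giving the high-probability rates above or the threshold $L=2$ for adaptive control.

**Randomness in feedback.** Stabilization by noise is classical [7], and the gap between logarithmic and moment stability is central to [8]. Our use of the arcsine law is related to random step sizes in optimization [9, 10], where its constant logarithmic potential equalizes performance over an interval of curvatures. Equation (3) has the form of Kesten's equation for a tail exponent [11].

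**Tools taken from elsewhere.** The step size in (6) comes from boosting [12], and the halving arguments go back to [13]. Lemma 2(a) is an identity of Pólya and Szegő [14]. Lemma 4 uses weighted equilibrium measures [15] and an averaging device of Mhaskar and Saff [16]. Lemma 6 is a form of a result of Dyer, Füredi and McDiarmid [17].

**Paper structure.** Section 2 gives a motivating example. Section 3 constructs the controllers, and Section 4 proves the matching lower bounds. Section 5 treats sparse parameters, and Section 6 concludes.

**Notation.** Positive constants $c,C$ may change between lines and depend only on $L$ unless stated otherwise. We write $z_+=\max\{z,0\}$ and use $\odot$ for the entrywise product. Throughout, $d\ge2$.

## 2. Motivating Example: Deterministic Controllers in High Dimensions

Introduce the normalized signals

$$r_t:=1+L|x_t|,\qquad \varphi_t:=\frac{\psi(x_t,t)}{r_t},\qquad y_t:=\theta^\top\varphi_t,\qquad v_t:=-\frac{u_t}{r_t}.$$

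Then $\varphi_t\in[-1,1]^d$, $y_t\in[-1,1]$, and

$$x_{t+1}=r_t(y_t-v_t),\qquad r_{t+1}=1+Lr_t|y_t-v_t|,\qquad r_0=1. \tag{4}$$

Thus $v_t$ is a guess of $y_t$, whose value can be computed one step later.

Given a matrix $G\in[-1,1]^{n\times d}$ with rows $G_0,\dots,G_{n-1}$, consider the regressor

$$\psi(x,t)=(1+L|x|)\,G_t^\top\quad(t<n),\qquad \psi(x,t)=0\quad(t\ge n). \tag{5}$$

For this regressor, $(y_0,\dots,y_{n-1})^\top=G\theta$ whatever the inputs are.

Take $L>1$ and $n=\lfloor\log_2d\rfloor$, and let the columns of $G$ include all $2^n$ sign vectors. Let $\theta$ be the vertex of $\Delta_d$ that selects one of these vectors uniformly at random. Each $y_t$ is then a fair sign independent of the past, so the conditional mean of $(y_t-v_t)^2$ is at least one. By (4), every controller has a vertex $\theta$ for which

$$\mathbb E\operatorname{Reg}\ge\tfrac12L^{2n-2}\ge c\,d^{\,2\log_2L}.$$

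This applies in particular to the mirror descent laws of [1].

Now suppose that $v_t$ is drawn from the arcsine law on $[-1,1]$. For every $y_t\in[-1,1]$, Lemma 2 below gives $\mathbb E\ln(L|y_t-v_t|)=\ln(L/2)$. When $L<2$, a large state therefore tends to shrink even if nothing has been learned.

The example in [1] has $L=3/2$ once its parameter is normalized. At that gain, worst-case deterministic regret exceeds $d^{1.16}$ for large $d$. The high-probability rate is $(\ln d)^{2/p}$ with $p\approx0.39$.

## 3. Mirror Updates with Random Inputs

### 3.1 Preliminaries

Let $\operatorname{kl}(y,m)$ be the relative entropy between the laws on $\{-1,1\}$ with means $y$ and $m$. For $|m|<1$, it equals $I(y)-I(m)-I'(m)(y-m)$. Pinsker's inequality gives $\operatorname{kl}(y,m)\ge(y-m)^2/2$.

**Parameter update law.** Start from the uniform vector $\widehat\theta_0$, put $m_t:=\widehat\theta_t^\top\varphi_t$, and set

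$$\boxed{\ \widehat\theta_{t+1}=\frac{\widehat\theta_t\odot\exp(\eta_{t+1}\varphi_t)}{\|\widehat\theta_t\odot\exp(\eta_{t+1}\varphi_t)\|_1},\qquad \eta_{t+1}=\operatorname{artanh}y_t-\operatorname{artanh}m_t.\ } \tag{6}$$

If $y_t=\pm1$, we instead condition $\widehat\theta_t$ on $\{i:\varphi_{t,i}=y_t\}$. The support of $\widehat\theta_t$ always contains that of $\theta$. Consequently $|y_t|<1$ implies $|m_t|<1$, and the update is well defined.

Write $k_t:=\operatorname{kl}(y_t,m_t)$ and $K_t:=\sum_{j<t}k_j$.

**Lemma 1 (Information budget).** *For every $\theta\in\Delta_d$, every input sequence and every $t$, we have $K_t\le\ln d$.*

*Proof.* Let $V_t:=\sum_i\theta_i\ln(\theta_i/\widehat\theta_{t,i})\ge0$, so that $V_0\le\ln d$. Suppose $|y_t|<1$ and write $\eta=\eta_{t+1}$. Convexity of the exponential gives

$$V_t-V_{t+1}=\eta y_t-\ln\sum_i\widehat\theta_{t,i}e^{\eta\varphi_{t,i}}\ge\eta y_t-\ln(\cosh\eta+m_t\sinh\eta)=k_t .$$

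If $y_t=\pm1$, the retained coordinates have mass at most $(1+y_tm_t)/2=e^{-k_t}$, so again $V_t-V_{t+1}\ge k_t$. Summing proves the claim. ∎

**Control law.** Fix a threshold $\bar r\ge5$, and call step $t$ *active* if $r_t>\bar r$. At an inactive step we set $v_t=m_t$, which is certainty-equivalent control. At an active step we draw $v_t\in[-1,1]$ from a law specified below.

Let $\mathbb E_t$ denote expectation conditional on the draws before step $t$. These draws determine $r_t$, $y_t$, $m_t$ and $k_t$. Whatever law is used at active steps,

$$\operatorname{Reg}\le\bar r^2\ln d+2\sum_{t\text{ active}}r_t^2,\qquad r_{t+1}\le(1+2L)r_t, \tag{7}$$

and

$$t\text{ inactive and }t+1\text{ active}\ \Longrightarrow\ k_t\ge\frac1{8L^2}. \tag{8}$$

Indeed, an inactive step costs at most $\bar r^2k_t$, and an active step costs at most $2r_t^2$. For (8), the inequality $1+L\bar r|y_t-m_t|>\bar r$ forces $|y_t-m_t|\ge1/(2L)$.

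**Equilibrium laws.** For $0\le p<1$, let $\mu_p$ be the probability law on $(-1,1)$ with density proportional to $(1-v^2)^{-(1+p)/2}$. Thus $\mu_0$ is the arcsine law, and we write $\zeta$ for a variable with that law.

**Lemma 2.** *The following hold for all $y\in[-1,1]$ and $L>1$.*

*(a) For $0<p<1$, $\int|y-v|^p\,d\mu_p(v)=W_p$.*

*(b) $\mathbb E\ln|y-\zeta|=-\ln2$ and $\mathbb E\ln^2|y-\zeta|\le C$. Moreover, for $\varepsilon>0$,*

$$\mathbb E\ln(\varepsilon+L|y-\zeta|)\le\ln(L/2)+C\varepsilon^{1/4}.$$

*(c) $\mu_p\{v:L|y-v|\ge(1+L)/2\}\ge c$, where $c>0$ depends only on $L$ and $p$.*

The proof is in the Appendix. The function $\ln W_p$ is strictly convex, vanishes at $p=0$ and $p=1$, and has slope $-\ln2$ at zero. This shows that (3) has exactly one root in $(0,1)$ when $1<L<2$. We put $p(2):=0$.

### 3.2 Gain at most two

Let $1<L\le2$ and $p=p(L)$. For a constant $A$, define

$$f(r)=r^p,\quad w(r)=\frac A{r^p}\quad(L<2),\qquad\qquad f(r)=\ln^2r,\quad w(r)=\frac A{\ln r}\quad(L=2).$$

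At an active step, use the rule

$$\boxed{\ v_t=m_t\ \text{ with probability }w(r_t),\qquad v_t\sim\mu_p\ \text{ otherwise.}\ } \tag{9}$$

**Theorem 3 (Regret for $1<L\le2$).** *There are $A$, $\bar r$ and $C$, depending only on $L$, with the following property. Under Assumption 1, for every $\theta\in\Delta_d$ and $\delta\in(0,1)$, the controller (6), (9) satisfies, with probability at least $1-\delta$,*

$$\operatorname{Reg}\le C\Big(\frac{\ln d}\delta\Big)^{2/p(L)}\ \text{ if }L<2,\qquad\quad \operatorname{Reg}\le\exp\Big(C\sqrt{\frac{\ln d}\delta}\Big)\ \text{ if }L=2 .$$

*In particular, $x_t\to0$ almost surely.*

*Proof.* **Step 1: the two branches.** Let $r\ge5$ and $r'=1+Lr|y-v|$. If $v\sim\mu_p$, we claim that

$$\mathbb Ef(r')-f(r)\le C_1. \tag{10}$$

For $L<2$, subadditivity and Lemma 2(a) give $\mathbb E(r')^p\le1+L^pW_pr^p=1+r^p$. For $L=2$, put $X=\ln(r^{-1}+2|y-v|)$, so that $f(r')-f(r)=2X\ln r+X^2$. Since $\ln(2|y-v|)\le X\le\ln5$, Lemma 2(b) gives $\mathbb EX^2\le C$. It also gives $\mathbb EX\le Cr^{-1/4}$, and (10) follows.

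If instead $v=m$, we claim that

$$\frac{w(r)}A\big(f(r')-f(r)\big)\le-c_2+C_2\operatorname{kl}(y,m). \tag{11}$$

When $|y-m|\le1/8$, we have $r'\le r/2$. The left side is then at most $2^{-p}-1$ for $L<2$, and at most $-\ln2$ for $L=2$. Otherwise $\operatorname{kl}(y,m)\ge1/128$, while $r'\le5r$ bounds the left side by $5$. This proves (11).

**Step 2: a supermartingale.** Choose $A=(C_1+1)/c_2$, and then $\bar r\ge5$ with $w(\bar r)\le1/2$. Put $F_t:=f(r_t)\mathbf 1\{r_t>\bar r\}$. Using (10) and (11) at active steps, and (7) and (8) at inactive steps, we obtain

$$\mathbb E_tF_{t+1}-F_t\le-\mathbf 1\{t\text{ active}\}+C_3k_t, \tag{12}$$

where we may take $C_3\ge\bar r$.

Let $N_t$ count the active steps before $t$. By Lemma 1, $F_t+N_t+C_3(\ln d-K_t)$ is a nonnegative supermartingale with initial value $C_3\ln d$. Set $B:=2C_3\ln d/\delta$. The maximal inequality shows that, with probability at least $1-\delta/2$,

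$$\sup_tF_t\le B\quad\text{and}\quad\sup_tN_t\le B. \tag{13}$$

For $L=2$, (7) now gives $\operatorname{Reg}\le\bar r^2\ln d+2Be^{2\sqrt B}$, as required.

**Step 3: summing the squares when $L<2$.** Let $\tau$ be the first time at which $F_t>B$, and put $D_t:=F_{t+1}-F_t$. For $t<\tau$, we have $F_{t+1}\le5B$. By Lemma 2(c), an active step multiplies $r_t$ by at least $(1+L)/2$ with probability bounded away from zero. Hence $\mathbb E_tD_t^2\ge cF_t^2$. For $t<\tau$, (12) gives

$$\mathbb E_t\big[F_{t+1}(5B-F_{t+1})\big]-F_t(5B-F_t)=(5B-2F_t)\,\mathbb E_tD_t-\mathbb E_tD_t^2\le5BC_3k_t-cF_t^2 .$$

The process $F_t(5B-F_t)$ starts at zero and is nonnegative up to and including time $\tau$. Therefore

$$c\,\mathbb E\sum_{t<\tau}F_t^2\le5BC_3\ln d=\tfrac52\delta B^2 .$$

With probability at least $1-\delta/2$, this sum is at most $5B^2/c$. If (13) also holds, then $\tau=\infty$ and

$$\sum_{t\text{ active}}r_t^2=\sum_tF_t^{2/p}\le B^{2/p-2}\sum_tF_t^2\le CB^{2/p}.$$

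Substitution into (7) proves the bound. Since the controller does not depend on $\delta$, its regret is almost surely finite. ∎

### 3.3 Polynomial regimes

For $L>2$, no input law gives negative logarithmic drift against every $y$. We therefore choose the law so that any growth of $\ln r_t$ is paid for by $k_t$.

The series $I(y)=\sum_{j\ge1}y^{2j}/(2j(2j-1))$ and the moments $\mathbb E\zeta^{2j}=\binom{2j}j4^{-j}$ give

$$\frac{d}{da}\mathbb EI(a\zeta)=\frac{1-\sqrt{1-a^2}}a=H'(a).$$

Hence $\mathbb EI(a\zeta)=H(a)$. Next, let $Z$ be a symmetric variable with $b+Z\in[-1,1]$. Since $\mathbb E(b+Z)^{2j}\ge b^{2j}+\mathbb EZ^{2j}$, we have, for $|m|<1$,

$$\mathbb E\operatorname{kl}(b+Z,m)=\operatorname{kl}(b,m)+\mathbb EI(b+Z)-I(b)\ge\mathbb EI(Z). \tag{14}$$

We use one result from potential theory [15, Theorems I.1.3, I.4.8 and IV.1.10]. *If $Q$ is continuous and convex on $[-1,1]$, there are a constant $\lambda$ and a probability measure $\nu$, whose support is a nondegenerate interval $J\subseteq[-1,1]$, such that*

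$$\int\ln|y-v|\,d\nu(v)\le Q(y)+\lambda\quad\text{on }[-1,1],\quad\text{with equality on }J. \tag{15}$$

The measure $\nu$ is the equilibrium measure in the external field $Q$.

**Lemma 4 (Growth against information).** *Let $L>2$ and $\rho>\rho(L)$. There are $\varepsilon\in(0,1/5]$ and probability laws $\nu_m$ on $[-1,1]$, piecewise constant in $m$, such that*

$$\int\ln(\varepsilon+L|y-v|)\,d\nu_m(v)\le\rho\operatorname{kl}(y,m)-\varepsilon\qquad\text{for all }y,m\in[-1,1]. \tag{16}$$

*If $L>1$ and $\rho>\rho_{\det}(L)$, the same holds with each $\nu_m$ a point mass.*

*Proof.* Fix $|m_0|<1$ and put $Q=\rho\operatorname{kl}(\cdot,m_0)$. We first find a law $\nu$ and a number $\gamma>0$ such that

$$\int\ln(L|y-v|)\,d\nu(v)\le Q(y)-\gamma\qquad\text{for all }y\in[-1,1]. \tag{17}$$

In the randomized case, take $\nu$ from (15) and write $J=[b-a,b+a]$. Average the equality in (15) over $y=b+a\zeta$. Lemma 2(b) and (14) give

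$$\lambda=\ln(a/2)-\mathbb EQ(b+a\zeta)\le\ln(a/2)-\rho H(a).$$

Thus (17) holds with $\gamma=\rho H(a)-\ln(La/2)$, which is positive by (2).

In the deterministic case, let $\gamma=\min_{0<a\le1}\{\rho I(a)-\ln(La)\}>0$. Consider the closed intervals with centers $y\in[-1,1]$ and radii $e^{Q(y)-\gamma}/L$. Suppose two centers are at distance $2a$. By the arithmetic-geometric mean inequality and (14) with $Z=\pm a$, their radii sum to at least

$$\frac2L\,e^{\rho I(a)-\gamma}\ge2a .$$

The intervals intersect pairwise, so they have a common point. Its projection onto $[-1,1]$ is also a common point, and a unit mass there satisfies (17).

It remains to make the estimate uniform. The continuous functions

$$y\longmapsto\int\ln(\varepsilon+L|y-v|)\,d\nu(v)+2\varepsilon-Q(y)$$

decrease, as $\varepsilon\downarrow0$, to a limit that is at most $-\gamma$. By compactness, they are negative on all of $[-1,1]$ for small $\varepsilon$. Since $\operatorname{kl}(\cdot,m)\to\operatorname{kl}(\cdot,m_0)$ uniformly as $m\to m_0$, the same $\nu$ satisfies (16) for all $m$ near $m_0$.

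For $m_0=\pm1$, use the unit mass at $m_0$ and $\varepsilon=1/5$. If $|y-m_0|\le1/(4L)$, the left side of (16) is at most $-\ln2$. For all other $y$, it is bounded above, while $\operatorname{kl}(y,m)\to\infty$ uniformly as $m\to m_0$.

Finitely many of these neighborhoods cover $[-1,1]$. Inequality (16) is preserved when $\varepsilon$ decreases, so the smallest of their values of $\varepsilon$ works throughout. ∎

**Theorem 5 (Polynomial regret).** *In either case of Lemma 4, run (6) with $\bar r=1/\varepsilon$ and draw $v_t\sim\nu_{m_t}$ at active steps. There are $q\in(0,1]$ and $C$, depending only on $L$ and $\rho$, such that, under Assumption 1, for all $\theta\in\Delta_d$ and $\delta\in(0,1)$,*

$$\mathbb P\Big(\operatorname{Reg}\le d^{2\rho}\,(C\ln d/\delta)^{2/q}\Big)\ge1-\delta .$$

*Consequently, $\mathcal R_\delta(\Delta_d)\le d^{2\rho(L)+o(1)}$ for $L>2$, and $\mathcal R_{\rm mean}(\Delta_d)\le\mathcal R_{\det}(\Delta_d)\le d^{2\rho_{\det}(L)+o(1)}$ for $L>1$.*

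*Proof.* At an active step, $r_{t+1}/r_t\le\varepsilon+L|y_t-v_t|$. The logarithm of the right side lies in the fixed interval $[\ln\varepsilon,\ln(1+2L)]$. For sufficiently small $q$, Hoeffding's lemma and (16) therefore give

$$\mathbb E_t(r_{t+1}/r_t)^q\le\exp(q\rho k_t-q\varepsilon/2).$$

Put $M_t:=r_t^q\,e^{-q\rho K_t}\,\mathbf 1\{r_t>\bar r\}$. Using (7) and (8) at inactive steps, we obtain

$$\mathbb E_tM_{t+1}\le e^{-q\varepsilon/2}M_t+Ck_t\qquad\text{for all }t.$$

Since $M_0=0$, Lemma 1 yields $\sum_t\mathbb EM_t\le C\ln d$. Hence $S:=\sum_{t\text{ active}}r_t^q$ satisfies $\mathbb ES\le Cd^{q\rho}\ln d$. By (7), $\operatorname{Reg}\le\bar r^2\ln d+2S^{2/q}$, and Markov's inequality proves the bound.

With point masses the controller is deterministic, so $S=\mathbb ES$. The last assertions follow because $\rho$ may be taken arbitrarily close to $\rho(L)$ or $\rho_{\det}(L)$. ∎

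**Remark 1 (The exponents).** Differentiating $\ln(La/2)-\rho H(a)$ shows that it is maximized at $a=1$ if $\rho\le1$, and where $\sqrt{1-a^2}=1-1/\rho$ otherwise. Thus $\rho=\rho(L)$ satisfies

$$\rho=\frac{\ln(L/2)}{1-\ln2}\quad(2<L\le e),\qquad\quad L=e\sqrt{2\rho}\,\Big(1-\frac1{2\rho}\Big)^{\rho-1/2}\quad(L\ge e).$$

Comparing series gives $H(a)>2I(a/2)$ for $a>0$. Hence $\rho(L)<\rho_{\det}(L)/2$ for every $L>2$. As $L\to\infty$, we have $\rho(L)\sim L^2/(2e)$ and $\rho_{\det}(L)\sim L^2/e$.

**Remark 2 (An explicit input law).** For $v$ uniform on $[-1,1]$, direct integration gives $\mathbb E\ln|y-v|=I(y)-1$. Let $2<L\le e$, and mix the uniform and arcsine laws with weights $\rho(L)$ and $1-\rho(L)$. This mixture satisfies $\mathbb E\ln(L|y-v|)=\rho(L)\operatorname{kl}(y,0)$ for every $y\in[-1,1]$.

## 4. Lower Bounds on the Simplex

We use the regressor (5). Call $y\in[-1,1]^n$ *realizable* if it lies in the convex hull of the columns of $G$, so that $y=G\theta$ for some $\theta\in\Delta_d$. The next lemma, proved in the Appendix, shows that almost the whole budget of Lemma 1 can be used.

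**Lemma 6.** *Fix $a\in(0,1)$ and $h,\alpha>0$. For all large $n$ and every $d\ge e^{n(h+\alpha)}$, there is $G\in\{-1,1\}^{n\times d}$ for which every $y\in[-a,a]^n$ with $\sum_tI(y_t)\le nh$ is realizable.*

**Theorem 7 (Lower bounds for all controllers).** *Fix $\delta\in(0,1)$. The following hold as $d\to\infty$, with $c>0$ depending on $L$ and $\delta$.*

*(a) $\mathcal R_\delta(\Delta_d)\ge c(\ln d)^{2/p(L)}$ if $1<L<2$, and $\mathcal R_\delta(\Delta_d)\ge\exp(c\sqrt{\ln d})$ if $L=2$.*

*(b) $\mathcal R_\delta(\Delta_d)\ge d^{2\rho(L)-o(1)}$ if $L>2$.*

*(c) $\mathcal R_{\rm mean}(\Delta_d)\ge d^{2\rho_{\det}(L)-o(1)}$ if $L>1$.*

*Proof.* Fix $G$ and any controller for the regressor (5). We may run this controller on (4) for $n$ steps with an arbitrary vector $y$, realizable or not. We draw the coordinates of $y$ independently of each other and of the seed. Then $y_t$ is independent of the past and of $v_t$.

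Suppose that, with probability greater than $\delta$, the vector $y$ is realizable and $\max_{t\le n}r_t\ge Z>1$. By Fubini's theorem, some fixed realizable $y$ gives $\max_{t\le n}r_t\ge Z$ with probability greater than $\delta$. If this holds for every controller, then

$$\mathcal R_\delta(\Delta_d)\ge\frac{(Z-1)^2}{2L^2}. \tag{18}$$

Let $\bar v_t$ be the projection of $v_t$ onto the smallest closed interval supporting $y_t$, and put $\xi_t:=L|y_t-\bar v_t|$. By (4), $r_{t+1}\ge\max\{1,r_t\xi_t\}$.

**(a)** Take $n=\lfloor\log_2d\rfloor$ and the matrix of Section 2, so that the entire cube is realizable. Draw $y_t\sim\mu_p$ with $p=p(L)$. Define $z_0=1$ and $z_{t+1}=\max\{1,z_t\xi_t\}$, so that $r_t\ge z_t$.

For $L<2$, put $g(z)=(z^{p/2}-1)^2$. For $z\ge1$ and $\xi>0$,

$$g(\max\{1,z\xi\})-g(z)\ge(z^p-z^{p/2})(\xi^p-1)+(\xi^{p/2}-1)_+^2 .$$

Indeed, if $z\xi\ge1$, the left side equals the first term on the right plus $z^{p/2}(\xi^{p/2}-1)^2$. If $z\xi<1$, the first term is at most $-g(z)$ and the second vanishes.

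For $L=2$, put $g(z)=\ln^2z$. The same two cases give

$$g(\max\{1,z\xi\})-g(z)\ge2\ln z\,\ln\xi+(\ln\xi)_+^2 .$$

Apply these inequalities at $(z_t,\xi_t)$. By Lemma 2, the first term on the right has conditional mean zero, and the second has conditional mean at least some $c_0>0$.

Let $\tau$ be the first time at which $z_t\ge Z$. Since $\xi_t\le4$, optional stopping gives $c_0\,\mathbb E\min\{\tau,n\}\le g(4Z)$. Hence

$$\mathbb P(\tau>n)\le\frac{g(4Z)}{c_0n}.$$

Take $Z=cn^{1/p}$ when $L<2$, and $Z=e^{c\sqrt n}$ when $L=2$. For small $c$ and large $n$, the right side is less than $1-\delta$, and (18) applies.

**(b)** Fix $a\in(2/L,1)$ and $\alpha>0$. Let $n=\lfloor\ln d/(H(a)+2\alpha)\rfloor$, and take $G$ from Lemma 6 with $h=H(a)+\alpha$. Draw $y_t=a\zeta_t$ with independent arcsine variables $\zeta_t$. By the law of large numbers, $y$ is realizable with probability tending to one.

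By Lemma 2(b), $\ln\xi_t$ has conditional mean $\ln(La/2)$ and uniformly bounded conditional variance. Chebyshev's inequality for martingales gives

$$\ln r_n\ge\sum_{t<n}\ln\xi_t\ge n\big(\ln(La/2)-\alpha\big)$$

with probability tending to one, uniformly over controllers. Apply (18), let $\alpha\downarrow0$, and optimize over $a$. By continuity, excluding $a=1$ does not change the supremum in (2).

**(c)** Fix $a\in(1/L,1)$, let $n=\lfloor\ln d/(I(a)+\alpha)\rfloor$, and apply Lemma 6 with $h=I(a)$. Draw $y$ uniformly from $\{-a,a\}^n$. Every such vector is realizable, and the conditional mean of $(y_t-v_t)^2$ is at least $a^2$. Hence $\mathbb Ex_n^2\ge a^2(La)^{2n-2}$, and some fixed $y$ attains this bound. Let $\alpha\downarrow0$ and optimize over $a$. ∎

**Remark 3 (Signed parameters).** The unit $\ell_1$ ball contains $\Delta_d$. It also reduces to $\Delta_{2d}$ when $\psi$ is replaced by $(\psi,-\psi)$. The table in Section 1.2 therefore holds for that ball as well.

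## 5. Sparse Structure on $\theta$

For sparse parameters, a randomized controller has a second option. It can guess $y_t$ exactly and return the state to zero. To keep such guesses unlikely over a long transient, the plant must reveal about $\ln\ln d$ nats per step.

**Theorem 8 (Minimax regret under sparsity).** *Fix $s\ge1$, $L>2$ and $\delta\in(0,1)$. As $d\to\infty$,*

$$\ln\mathcal R_\delta(\Delta_{d,s})=\big(2s\ln(L/2)+o(1)\big)\frac{\ln d}{\ln\ln d}.$$

*Proof.* Fix $\alpha\in(0,1/4)$. In both parts we first let $d\to\infty$ and then $\alpha\downarrow0$.

**Upper bound.** Put $\kappa=(\ln d)^{\alpha-1}$. For each set $S$ of $s$ coordinates, let $\mathcal A_{S,t}$ be the affine space of real vectors $\vartheta$ supported in $S$ that satisfy $\vartheta^\top\varphi_j=y_j$ for all $j<t$. Give $S$ the weight $\kappa^{s-\dim\mathcal A_{S,t}}$, or zero if this space is empty.

We say that $S$ *predicts* a value if $\mathcal A_{S,t}$ is nonempty and $\vartheta^\top\varphi_t$ equals that value throughout $\mathcal A_{S,t}$. Call step $t$ *hard* if the sets predicting $y_t$ carry less than a fraction $\kappa$ of the total weight.

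A correct prediction preserves the weight of a set, and an incorrect one reduces it to zero. A set that makes no prediction has its weight multiplied by $\kappa$. The total weight therefore never increases, and a hard step multiplies it by at most $2\kappa$. It starts at no more than $d^s$. It stays at least $\kappa^s$, because some $S$ contains the support of $\theta$. The number of hard steps is thus at most

$$n_1:=\Big\lceil\frac{s\ln(d/\kappa)}{\ln(1/(2\kappa))}\Big\rceil=\Big(\frac s{1-\alpha}+o(1)\Big)\frac{\ln d}{\ln\ln d}.$$

Run the controller of Section 3.1 with $\bar r=\alpha^{-4}$ and the following rule at active steps. With probability $1-\alpha$, draw $v_t\sim\mu_0$. With probability $\alpha$, draw $S$ in proportion to its weight and use its prediction, projected onto $[-1,1]$. If $S$ makes no prediction, use zero.

An *excursion* is a maximal run of active steps. By (8) and Lemma 1, there are at most $8L^2\ln d$ excursions. At an active step that is not hard, $v_t=y_t$ with conditional probability at least $\alpha\kappa$, and this ends the excursion.

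Put $n_2=\lceil(\ln d)^{1-\alpha/2}\rceil$. For each $j$, the $j$th excursion contains more than $n_2$ steps that are not hard with probability at most

$$(1-\alpha\kappa)^{n_2}\le\exp\big(-\alpha(\ln d)^{\alpha/2}\big).$$

Hence, with probability tending to one, every excursion has length at most $n:=n_1+n_2=(1+o(1))n_1$.

At an active step, $\ln(r_{t+1}/r_t)\le\ln(\alpha^4+L|y_t-v_t|)$. The right side lies in a bounded interval independent of $d$. By Lemma 2(b), its conditional mean is at most $\ln(L/2)+C\alpha$. The maximal Azuma–Hoeffding inequality shows that its centered partial sums exceed $\alpha n$ during the first $n$ steps of the $j$th excursion with probability at most $e^{-c'n}$, where $c'=c'(L,\alpha)>0$.

Each excursion starts with $r_t\le(1+2L)\bar r$. A union bound over excursions now gives

$$\sup_t\ln r_t\le n\big(\ln(L/2)+C\alpha\big)+O(1)$$

with probability tending to one. On the same event there are at most $8L^2n\ln d$ active steps. By (7),

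$$\ln\operatorname{Reg}\le2n\big(\ln(L/2)+C\alpha\big)+O(\ln\ln d).$$

**Lower bound.** Put

$$b=\big\lceil(\ln d)^{1/s}\big\rceil,\qquad n=\Big\lfloor\frac{\ln(d/s)}{\ln(3sb/\alpha)}\Big\rfloor=(s+o(1))\frac{\ln d}{\ln\ln d}.$$

For $t<n$, let $Y_t=(1-2\alpha)\zeta_t+\alpha U_t$, where $U_t$ is uniform on $[-1,1]$ and all variables are independent. Then $|Y_t|\le1-\alpha$, and $Y_t$ has density at most $1/(2\alpha)$. Projection onto $[-1,1]$ and Lemma 2(b) give $\mathbb E\ln|\zeta-v|\ge-\ln2$ for every real $v$. Conditioning on $U_t$ therefore yields

$$\mathbb E\ln|Y_t-v|\ge\ln\frac{1-2\alpha}2 . \tag{19}$$

The variance of $\ln|Y_t-v|$ is bounded uniformly over $|v|\le1$.

Expand $sY_t/\alpha=j_{t,0}+\sum_{i\ge1}j_{t,i}b^{-i}$, with $j_{t,0}=\lfloor sY_t/\alpha\rfloor$ and digits $j_{t,i}\in\{0,\dots,b-1\}$. For $1\le i\le s$, define

$$\sigma^{(i)}_t:=\frac\alpha s\,j_{t,0}+\alpha\,j_{t,i}\,b^{-i}\in[-1,1],\qquad y_t:=\frac1s\sum_{i=1}^s\sigma^{(i)}_t .$$

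Then $|y_t-Y_t|\le b^{-s}$. Each vector $\sigma^{(i)}\in[-1,1]^n$ takes at most $(3sb/\alpha)^n\le d/s$ values. Let the columns of $G$ include all these values. Every outcome $y$ is then realized by a parameter in $\Delta_{d,s}$.

Fix any controller, and let $\bar v_t$ be the projection of $v_t$ onto $[-1,1]$. It is independent of $Y_t$. With probability at least $1-nb^{-s}/\alpha^2=1-o(1)$, we have $|Y_t-\bar v_t|\ge b^{-s}/\alpha$ for all $t<n$. On that event, $|y_t-\bar v_t|\ge(1-\alpha)|Y_t-\bar v_t|$.

By (19) and Chebyshev's inequality for martingales, $\ln r_n\ge n(\ln(L/2)-C\alpha)$ with probability tending to one, uniformly over controllers. The argument leading to (18) completes the proof. ∎

## 6. Conclusions and Future Directions

For noise-free scalar plants on the simplex with a known gain $L$, polylogarithmic regret at fixed confidence is attainable exactly when $L<2$. For $1<L<2$, it requires random inputs. Above gain two, an entropic mirror update with random inputs attains every exponent larger than the minimax one. The improvement concerns quantiles only, since the minimax expected regret has the deterministic exponent for every $L>1$.

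The lower bounds also apply to the matrix-valued model of [1], which contains (1). We have not extended the upper bounds to vector states, process noise or an unknown gain. Other open questions are the leading constant at $L=2$ and the rates when $\delta$ decreases with $d$. Finally, the controller of Theorem 8 enumerates all supports, and we do not know whether its rate can be attained in time polynomial in both $d$ and $s$.

## Appendix A. Proofs of Auxiliary Lemmas

### A.1 Proof of Lemma 2

**(a)** Put $\beta=(1+p)/2$. For $|y|<1$, substitute $v=(z+y)/(1+yz)$ and symmetrize in $z$. This gives

$$\int_{-1}^1\frac{|y-v|^p}{(1-v^2)^\beta}\,dv=(1-y^2)^\beta\int_{-1}^1\frac{|z|^p}{(1-z^2)^\beta}\,\frac{dz}{1-y^2z^2}.$$

Under the density proportional to $|z|^p(1-z^2)^{-\beta}$, the variable $z^2$ has the $\operatorname{Beta}(\beta,1-\beta)$ law. Its $j$th moment is $\beta(\beta+1)\cdots(\beta+j-1)/j!$, so the mean of $(1-y^2z^2)^{-1}$ is $(1-y^2)^{-\beta}$.

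The integral therefore equals $\mathrm B(\beta,1-\beta)$ for all $|y|<1$, and also at $y=\pm1$ by continuity. Division by the normalizing constant $\mathrm B(1/2,1-\beta)$ gives $W_p$.

**(b)** Write $y=\cos\omega$ and $\zeta=\cos\phi$, with $\phi$ uniform on $[0,2\pi]$. Then

$$2|y-\zeta|=|1-e^{i(\phi+\omega)}|\,|1-e^{i(\phi-\omega)}|,$$

and the logarithm of each factor has mean zero.

Among intervals of a given length, the arcsine mass is largest for one that ends at $\pm1$. Hence $\mathbb P(|y-\zeta|\le h)\le\frac2\pi\arcsin\sqrt h\le\sqrt h$ for $h\le1$. This bounds $\mathbb E\ln^2|y-\zeta|$ and gives $\mathbb E|y-\zeta|^{-1/4}\le2$. The last assertion follows from $\ln(1+z)\le4z^{1/4}$ with $z=\varepsilon/(L|y-\zeta|)$.

**(c)** The event holds whenever $vy\le0$ and $|v|\ge(1+L)/(2L)$. This threshold is less than one, and $\mu_p$ is symmetric with positive density. ∎

### A.2 Proof of Lemma 6

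Fix $y$ as in the statement. Let $\mathbb P_0$ be the uniform law on $\{-1,1\}^n$, and let $\mathbb P_y$ be the product law with mean $y$. Any closed half-space $\mathcal H$ containing $y$ contains a set $\{\sigma:Z\ge0\}$, where $Z=b^\top(\sigma-y)$ and $b\ne0$.

Under $\mathbb P_y$, the variable $Z$ is centered, $\mathbb EZ^2\ge(1-a^2)\|b\|_2^2$, and $\mathbb EZ^4\le3(\mathbb EZ^2)^2+16\|b\|_2^4$. Thus $\mathbb EZ^4\le K(\mathbb EZ^2)^2$, with $K$ depending only on $a$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/K)^{1/2}$. Since $\mathbb EZ_+=\mathbb E|Z|/2$, the Cauchy–Schwarz inequality yields

$$\mathbb P_y(\mathcal H)\ge\frac1{4K}.$$

The log-likelihood ratio $\ln(d\mathbb P_y/d\mathbb P_0)=\sum_t\ln(1+y_t\sigma_t)$ has $\mathbb P_y$-mean $\sum_tI(y_t)\le nh$ and variance $O(n)$, uniformly in $y$. For large $n$, it exceeds $n(h+\alpha/2)$ with $\mathbb P_y$-probability at most $1/(8K)$. Therefore

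$$\mathbb P_0(\mathcal H)\ge\pi_n:=\frac{e^{-n(h+\alpha/2)}}{8K}.$$

Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By the Sauer–Shelah lemma, they cut out at most $(2^n+1)^{n+1}$ subsets of $\{-1,1\}^n$. Draw the $d$ columns of $G$ independently from $\mathbb P_0$. The probability that they miss some half-space of mass at least $\pi_n$ is at most $(2^n+1)^{n+1}e^{-d\pi_n}$, which is less than one for large $n$.

For some $G$, the columns therefore meet every closed half-space that contains an admissible $y$. By the separation theorem, all such $y$ lie in their convex hull. ∎

## References

[1] M. Boveiri and P. Mohajerin Esfahani, "Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent," arXiv:2608.02256, 2026.

[2] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," in *Learning for Dynamics and Control*, 2021.

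[3] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automat. Control*, vol. 45, 2000.

[4] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[5] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Conference on Learning Theory*, 2021.

[6] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[7] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[8] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[9] Z. Kalousek, "Steepest descent method with random step lengths," *Found. Comput. Math.*, vol. 17, 2017.

[10] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

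[11] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[12] G. Rätsch and M. K. Warmuth, "Efficient margin maximizing with boosting," *J. Mach. Learn. Res.*, vol. 6, 2005.

[13] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[14] G. Pólya and G. Szegő, "Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen," *J. Reine Angew. Math.*, vol. 165, 1931.

[15] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[16] H. N. Mhaskar and E. B. Saff, "Where does the sup norm of a weighted polynomial live?" *Constr. Approx.*, vol. 1, 1985.

[17] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures & Algorithms*, vol. 3, 1992.
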